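# The Number of Affine Pieces of Optimal Decision Rules in Two-Stage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage robust linear programs with fixed recourse and a polytope as uncertainty set are solved exactly by piecewise affine decision rules. We determine how many affine pieces this takes if the rule may be discontinuous. For a $k$-dimensional box and $m\ge k^2$ constraints, the worst-case number is $\min\{\log m,\sqrt k\}^{(1+o(1))k}$ as $k\to\infty$. Problems of polynomial size thus need at most $(\log k)^{(1+o(1))k}$ pieces, whereas every simplicial decomposition of the box has at least $k^{(1/2-o(1))k}$ simplices. For any polytope of dimension $k\ge2$ with $l$ facets, $\big(C(l/k)^6(\log k)^3\log 2m\big)^k$ pieces suffice. These bounds do not depend on the numerical data or on the number of decisions, and they do not require relatively complete recourse. The saving is lost with three stages, where problems with $O(k^2)$ constraints over a box can require $k^{\Omega(k)}$ pieces. It returns, for any number of stages, if the box is shrunk by a constant factor.

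**Keywords:** robust optimization; two-stage problems; piecewise affine decision rules; explicit policies.

## 1 Introduction

We study the two-stage robust optimization problem

$$
\begin{array}{ll}
\text{minimize} & q^\top x\\
\text{subject to} & T(\xi)\,x+Wy(\xi)\ge h(\xi)\qquad\forall\xi\in\Xi\\
& x\in\mathbb R^{n_1},\quad y:\Xi\to\mathbb R^{n_2}.
\end{array}\tag{$\mathcal P$}
$$

The problem has $m$ constraints, $T$ and $h$ are affine, and $\Xi=\{\xi\in\mathbb R^k:F\xi\le g\}$ is a $k$-dimensional polytope with $l$ facets. The decision $x$ is taken before $\xi$ is observed, and the *decision rule* $y$ prescribes the response. In real-time and embedded applications, the entire rule has to be computed in advance and stored.

Affine rules [4] are easy to store but can be far from optimal [5]. Approximation guarantees and limitations are known for several families of affine, piecewise constant and piecewise affine rules [3, 9, 10, 21], and rules with a prescribed number of affine pieces can be optimized through $K$-adaptability [20]. Exact optimality is always attained by some piecewise affine rule [2, 23]. This leaves the question of how large such a rule has to be.

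Two general constructions are available. The first one solves the second-stage problem parametrically [2]; see [17] for a recent use in distributionally robust optimization. It can produce a number of pieces that is exponential in $m$ even if $k=1$ [14]. The second one interpolates between decisions at the extreme points of $\Xi$. Georghiou, Tsoukalas and Wiesemann [11] take this route to turn the solutions of their primal-dual lifting scheme into implementable rules. Once all extreme points are lifted, their rule is defined over a simplicial decomposition of $\Xi$. The box can be triangulated with $O(0.816^kk!)$ simplices [15], but Hadamard's inequality shows that any decomposition has at least $2^kk!/(k+1)^{(k+1)/2}=k^{(1/2-o(1))k}$ of them [6, 15]. No improvement of the triangulation can pass this barrier.

In this paper we show that the barrier is not inherent in problem $\mathcal P$. We say that a rule *has $K$ pieces* if there are $K$ affine maps such that the rule agrees with one of them at every $\xi$. Our contributions are as follows.

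1. For box uncertainty and $m\ge k^2$, the worst-case number of pieces needed by an optimal rule is $\min\{\log m,\sqrt k\}^{(1+o(1))k}$ (Theorem 1). The upper bound is attained by a linear decision tree of polynomial depth, and hence by a partition of the box into that many convex regions.

2. For arbitrary polytopes with $k\ge2$, we prove the upper bound $\big(C(l/k)^6(\log k)^3\log 2m\big)^k$ (Theorem 2). This is $2^{O(k\log\log k)}$ if $l=O(k)$ and $m$ is polynomial in $k$.

3. Three-stage problems of polynomial size over a box can require $k^{\Omega(k)}$ pieces (Theorem 3). If feasibility is only required on the box scaled by $1-\varepsilon$, then $(C\varepsilon^{-1}\log2m)^k$ pieces suffice for any number of stages (Theorem 4).

To our knowledge, these are the first bounds for exactly optimal rules that are polynomial in $\log m$ for fixed $k$ and that beat every simplicial decomposition for problems of polynomial size. They concern the size of a rule, and our constructions take exponential time. The rules are in general discontinuous, and we do not settle the corresponding question for continuous rules.

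The upper bounds start from two objects in [11], the extreme point reformulation and the moment matrix of the extreme points. We use the latter to fit an affine rule to a solution of the former by least squares. Nonnegativity of the constraint slacks then forces a slight modification of this rule to be feasible on a large set. This step uses the level-one inequality of Boolean analysis (see [12]), which has been applied to slack functions of linear programs in [7]. The lower bound combines the local distributions of Sherali and Adams [19] with a blockwise version of the $\ell$-position of a convex body [16].

Section 2 develops the local rules. Sections 3 and 4 treat boxes and general polytopes, and Section 5 turns to multi-stage problems.

**Remark 1 (Discrete Here-and-Now Decisions).** Our upper bounds hold for every feasible $x$, and the objective depends on $x$ alone. They thus apply to optimal solutions, and they remain valid if $x$ is subject to integrality restrictions.

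**Notation.** Logarithms are natural unless a base is shown. We write $C,c>0$ for absolute constants that may change between occurrences, and $\mathbf e$ for the vector of ones. We fix a feasible $x$ and define the *slack* $s(\xi,y)=T(\xi)x+Wy-h(\xi)$, which is jointly affine in $(\xi,y)$. We call $y$ a *recourse* for $\xi$ if $s(\xi,y)\ge0$. Such pairs $(\xi,y)$ form a convex set. An affine map *serves* $\xi$ if its value at $\xi$ is a recourse for $\xi$. Equations count as two constraints.

## 2 Affine Rules from Extreme Point Solutions

In this section, $s:\mathbb R^d\times\mathbb R^{n_2}\to\mathbb R^m$ is any affine map. Later it will be the slack of $\mathcal P$ in suitable local coordinates.

### 2.1 Least-Squares Rules

**Lemma 1 (Least-Squares Rule).** *Let $V=-V\subseteq\{-1,1\}^d$ satisfy $|V|\ge\frac{11}{12}2^d$, and let $y(v)$ be a recourse for each $v\in V$. Write $\mathbb E_V$ for the average over $V$, and set $\Sigma=\mathbb E_V[vv^\top]$ and $Y=\mathbb E_V[y(v)v^\top]\Sigma^{-1}$. There are $y^0$ and $u_1,\dots,u_m\in\mathbb R^d$ with $\|u_j\|_2\le6\sqrt{2\log2m}$ such that $\delta\mapsto y^0+Y\delta$ serves every $\delta$ with $\max_j|u_j^\top\delta|\le1$.*

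**Proof of Lemma 1.** Let $\theta$ be a unit vector. On the full cube, $\theta^\top v$ has second moment $1$ and fourth moment at most $3$. The Cauchy-Schwarz inequality gives $\mathbb E_V(\theta^\top v)^2\ge1-\sqrt{3/12}$, so $\Sigma\succeq I/2$.

Let $s_j(v)=s_j(v,y(v))\ge0$. Denote its mean by $\bar s_j$, its maximum by $\Phi_j$ and a maximizer by $v^j$. The signed weights $1+v^\top\Sigma^{-1}\delta$ have mean $1$ and barycentre $\delta$. Since $s$ is affine,

$$
s_j\big(\delta,\ \mathbb E_Vy(v)+Y\delta\big)=\bar s_j+w_j^\top\delta,\qquad w_j=\Sigma^{-1}\mathbb E_V[s_j(v)\,v].
$$

Set $t=\sqrt{2\log2m}\ge1$. Hoeffding's inequality gives $\mathbb E_V(\theta^\top v-t)_+\le\frac{12}{11}\int_t^\infty e^{-r^2/2}\,dr\le1/m$. Hence $\mathbb E_V[s_j(v)\,\theta^\top v]\le t\bar s_j+\Phi_j/m$ for every unit vector $\theta$, and $\|w_j\|_2\le2t(\bar s_j+\Phi_j/m)$.

We now replace the intercept with

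$$
y^0=\frac13\,\mathbb E_Vy(v)+\frac1{3m}\sum_{j=1}^m\big(y(v^j)+y(-v^j)\big).
$$

This is a recourse for $0$ whose slacks satisfy $b_j\ge(\bar s_j+\Phi_j/m)/3$. The rule $y^0+Y\delta$ has slacks $b_j+w_j^\top\delta$ with $\|w_j\|_2\le6tb_j$. Take $u_j=w_j/b_j$, or $u_j=0$ if $b_j=0$. $\square$

Close to the boundary of a box, it pays to weight the extreme points unevenly.

**Lemma 2 (Weighted Least-Squares Rule).** *Suppose that every point of $[0,1]^d$ has a recourse. Let $p\in[\frac1{8k},\frac14]^d$, $\ell_i=\log(1/p_i)$ and $\Lambda=\log(9km)$. There are $u_1,\dots,u_m$ with $\|u_j\|_2\le\Lambda^{-1/2}$ and an affine map that serves $p+\delta$ whenever*

$$
\delta_i=\frac{p_i\ell_i}{16\Lambda}\,\zeta_i\quad(i=1,\dots,d),\qquad\|\zeta\|_\infty\le1,\qquad\max_j|u_j^\top\zeta|\le1 .
$$

**Proof of Lemma 2.** Let $v\in\{0,1\}^d$ have independent coordinates with mean $p$. Choose recourses $y(v)$, and define $s_j(v)$, $\bar s_j$, $\Phi_j$ and $v^j$ as before. The weights $1+\sum_i(v_i-p_i)\delta_i/(p_i(1-p_i))$ have mean $1$ and barycentre $p+\delta$. Averaging $y(v)$ with these weights gives an affine rule with slacks

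$$
\bar s_j+\sum_i\frac{\operatorname{Cov}(s_j(v),v_i)}{p_i(1-p_i)}\,\delta_i.\tag{1}
$$

Let $\rho=1/(8k)$. For each $j$ we have $p=\rho v^j+(1-\rho)p'$ with $p'\in[0,1]^d$, so $p$ has a recourse whose $j$-th slack is at least $\rho\Phi_j$. We average these $m$ recourses, average the result with $\mathbb Ey(v)$, and use the outcome as the new intercept. This replaces $\bar s_j$ in (1) with a number that is at least $a_j/2$, where $a_j=\bar s_j+\rho\Phi_j/m$.

Fix $j$. If $a_j=0$, the covariances vanish and we take $u_j=0$. Otherwise, $\varphi(v)=(s_j(v)+\rho\Phi_j/m)/a_j$ is a probability density with $\varphi\le1+m/\rho\le9km$. Its marginals $r_i=\mathbb E[\varphi(v)v_i]$ satisfy $\operatorname{Cov}(s_j(v),v_i)=a_j(r_i-p_i)$. The $j$-th slack is thus at least $a_j(\frac12+\omega^\top\zeta)$ for a vector $\omega$ with $|\omega_i|\le|r_i-p_i|\,\ell_i/(12\Lambda)$.

Let $D_i$ be the relative entropy of Bernoulli$(r_i)$ with respect to Bernoulli$(p_i)$. Relative entropy with respect to a product measure is superadditive, so

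$$
\sum_iD_i\le\mathbb E[\varphi\log\varphi]\le\Lambda,\qquad\text{while}\qquad D_i\ge r_i\log(r_i/p_i)-r_i+p_i.\tag{2}
$$

Call $i$ *heavy* if $r_i\ge e\sqrt{p_i}$, and *light* otherwise. For heavy $i$, (2) gives $D_i\ge r_i\ell_i/2\ge|r_i-p_i|\,\ell_i/2$. The heavy part of $\omega$ therefore has $1$-norm at most $1/6$.

For light $i$, a second-order Taylor expansion of the lower bound in (2) around $p_i$ gives $D_i\ge(r_i-p_i)^2/(2e\sqrt{p_i})$. Since $\ell_i^2\sqrt{p_i}\le16/e^2$, we obtain $(r_i-p_i)^2\ell_i^2\le12D_i$. The light part of $\omega$ therefore has $2$-norm at most $(12\Lambda)^{-1/2}$.

Let $u_j$ be three times the light part. Under the stated conditions, $|\omega^\top\zeta|\le\frac16+\frac13$, and the slack is nonnegative. $\square$

### 2.2 Partitions into Slabs

Both lemmas yield a rule that is feasible on an intersection of slabs. The next result partitions a polytope into few parts, each of which fits into a translate of this set. It turns the relaxation method for linear inequalities [1] into a decision tree.

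**Lemma 3 (Partition).** *Let $P\subseteq\mathbb R^d$ be a polytope of Euclidean diameter at most $D$, and let $\|u_1\|_2,\dots,\|u_m\|_2\le U$. There is a linear decision tree on $P$ with depth at most $2m(U^2D^2+1)$ and at most $(2m+1)^{U^2D^2}$ leaves in which every leaf has an anchor $a\in P$ with $\max_j|u_j^\top(z-a)|\le1$ for all $z$ in the leaf.*

**Proof of Lemma 3.** Start from a fixed $a\in P$. Given $z\in P$, test the $2m$ inequalities $\sigma u_j^\top(z-a)\le1$, $\sigma=\pm1$, in a fixed order, and stop if all of them hold. At the first violation, replace $a$ with the Euclidean projection $a'$ of $a+\sigma u_j/\|u_j\|_2^2$ onto $P$ and repeat. Then

$$
\|z-a'\|_2^2\le\|z-a\|_2^2-\frac{2\sigma u_j^\top(z-a)-1}{\|u_j\|_2^2}<\|z-a\|_2^2-\frac1{U^2}.
$$

Hence there are at most $t=\lfloor U^2D^2\rfloor$ updates. A leaf and its anchor are determined by the sequence of violations, and there are at most $\sum_{i=0}^t(2m)^i\le(2m+1)^t$ such sequences. $\square$

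## 3 Box Uncertainty Sets

Let $N(k,m)$ be the smallest $K$ with the following property: in every instance of $\mathcal P$ with $\Xi=[0,1]^k$ and at most $m$ constraints, every feasible $x$ admits a feasible rule with $K$ pieces. We assume that $k\ge2$.

### 3.1 Upper Bound

**Proposition 1 (Upper Bound).** *For all $m\ge1$,*

$$
N(k,m)\le\Big(C\min\big\{\log(km)\,\log\log(8k),\ \sqrt k\,(\log k)^{3/2}\big\}\Big)^k .
$$

*The rule can be chosen as a linear decision tree of depth $O(k(k+m))$ with at most this many leaves and one affine map per leaf.*

**Proof of Proposition 1.** We split the box into $2^k$ congruent boxes. After reflecting coordinates, it suffices to treat $[0,\frac12]^k$. Let $A=\lceil\log_24k\rceil$, so that $\frac1{8k}<2^{-A}\le\frac1{4k}$. Cut each axis into the interval $[0,2^{-A}]$ and the dyadic intervals $[2^{-\nu},2^{1-\nu}]$, $\nu=2,\dots,A$. With $\Lambda=\log(9km)$, cut the $\nu$-th dyadic interval into $\lceil64\Lambda/(\nu\log2)\rceil$ equal parts. Each axis now has at most $C\Lambda\log A$ intervals.

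Fix a cell of the resulting grid. Let $I$ be the set of coordinates that lie in $[0,2^{-A}]$, and let $J$ be its complement. For $i\in J$, let $[p_i,2p_i]$ be the dyadic interval of coordinate $i$. For any two points $\xi_J$ and $a$ in the $J$-part of the cell, we have

$$
(\xi_I,\xi_J)=\tfrac14\,(4\xi_I,\,0)+\tfrac14\,\big(0,\ p+4(\xi_J-a)\big)+\tfrac12\,\big(0,\ 2a-p/2\big).\tag{3}
$$

The first point on the right lies in the simplex spanned by $0$ and the unit vectors. One affine map serves this simplex, namely the interpolant of recourses at its vertices. The third point lies in the box and depends on $a$ only, so a constant serves it.

For the second point, apply Lemma 2 on the face $\xi_I=0$. In the coordinates $z_i=64\Lambda\xi_i/(p_i\ell_i)$, $i\in J$, the cell has sides of length at most $1$. The vector $\zeta$ that corresponds to $\delta=4(\xi_J-a)$ is the difference of $\xi_J$ and $a$ in these coordinates, so $\|\zeta\|_\infty\le1$. Lemma 3 with $U=\Lambda^{-1/2}$ and $D=\sqrt k$ splits the cell into at most $(2m+1)^{k/\Lambda}\le e^k$ leaves. If $a$ is the anchor of a leaf, then the map of Lemma 2 serves the second point for all $\xi$ in that leaf. Combining the three recourses with the weights in (3) gives an affine map that serves the leaf. This proves the first bound.

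For the second bound, we instead cut every dyadic interval into $n_0=\lceil4\sqrt{k\log(4k+1)}\rceil$ equal parts. If $J=\emptyset$, one map serves the cell. Otherwise, take a Sylvester-Hadamard matrix of order $H$ with $|J|<H\le2|J|$, and keep $|J|$ of its nonconstant columns. The rows $v$ of this submatrix satisfy $\sum_vv=0$ and $\sum_vvv^\top=HI$. With $\circ$ denoting the entrywise product, the points $p+p\circ v$ lie in the box and have recourses $y_v$. Thus $H^{-1}\sum_v(1+v^\top\zeta)\,y_v$ is a recourse for $p+p\circ\zeta$ whenever $\max_v|v^\top\zeta|\le1$. We use this map for the second point in (3). Lemma 3 applies in the coordinates $4\xi_i/p_i$ with at most $2k$ vectors, $U=\sqrt k$ and $D=4\sqrt k/n_0$. It again gives at most $e^k$ leaves per cell, and each axis has at most $An_0$ intervals.

In both cases, the tree first locates the cell by binary search and then applies Lemma 3. This gives the bound on the depth. $\square$

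### 3.2 Lower Bound

We construct an instance in which every affine map serves only a small volume. We will pass to symmetric sets through the following observation. For every convex body $A\subseteq\mathbb R^k$ there is $a\in A$ such that

$$
K=(A-a)\cap(a-A)\quad\text{satisfies}\quad\operatorname{vol}K\ge2^{-k}\operatorname{vol}A.\tag{4}
$$

Indeed, the integral of $\operatorname{vol}K$ over $a\in A$ equals $2^{-k}(\operatorname{vol}A)^2$.

For a symmetric convex body $K$, let $\|\cdot\|_K$ be its norm and $K^\circ$ its polar. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^k$. Suppose that $\mathcal E\subseteq K\subseteq R\,\mathcal E$ for a centred ellipsoid $\mathcal E$ and some $R\ge2$. The theorems of Figiel and Tomczak-Jaegermann and of Pisier [16, Chapters 2 and 3] provide an invertible matrix $M$ with $\mathbb E\|M\gamma\|_K^2=1$ and $\mathbb E\|M^{-\top}\gamma\|_{K^\circ}\le Ck\log R$. By Urysohn's inequality for $M^{-1}K$, this matrix satisfies

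$$
\mathbb E\|M\gamma\|_K^2=1,\qquad(\operatorname{vol}K)^{1/k}\le C\log R\cdot|\det M|^{1/k}.\tag{5}
$$

Polar decomposition allows us to take $M$ positive definite. A direct use of (5) would lose a factor $\log k$, which is the entire lower bound when $m$ is polynomial in $k$. The next lemma avoids this loss.

**Lemma 4 (Blockwise Position).** *Let $K\subseteq\mathbb R^k$ be a symmetric convex body, and let the coordinates be partitioned into $k/n$ blocks $B$ of size $n\ge2$. Let $\gamma_B$ agree with $\gamma$ on $B$ and vanish elsewhere. There is a positive definite matrix $M$ with*

$$
\frac nk\sum_B\mathbb E\|M\gamma_B\|_K\le4,\qquad(\operatorname{vol}K)^{1/k}\le C\log n\cdot(\det M)^{1/k}.
$$

**Proof of Lemma 4.** Let $\langle\cdot,\cdot\rangle$ be the inner product in which the uniform distribution on $K$ has identity covariance, with norm $|\cdot|$ and unit ball $\mathcal E$. The maximum of a linear function over $K$ is at least its standard deviation. Hence $\mathcal E\subseteq K$, that is, $\|\cdot\|_K\le|\cdot|$. By Markov's inequality, $K_0=K\cap\sqrt{2k}\,\mathcal E$ has at least half the volume of $K$.

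The body $K'=K_0+(\sqrt k/n)\,\mathcal E$ lies between $(\sqrt k/n)\,\mathcal E$ and $2\sqrt k\,\mathcal E$. Let $M$ be given by (5) for $K'$ and $R=2n$. The volume bound follows from $\operatorname{vol}K\le2\operatorname{vol}K'$.

For $z\in\mathbb R^k$, let $a(z)$ minimize $\|a\|_K^2+(n^2/k)\,|z-a|^2$, and set $r(z)=z-a(z)$. The definition of $K'$ gives

$$
\|a(z)\|_K^2+(n^2/k)\,|r(z)|^2\le2\|z\|_{K'}^2.\tag{6}
$$

The residual $r(z)$ is a fixed positive multiple of a subgradient of $\|\cdot\|_K^2$ at $a(z)$. Subgradients are monotone, so $|r(z)-r(z')|^2\le\langle r(z)-r(z'),z-z'\rangle$.

Let $Z=M\gamma$, and let $Z^B$ arise from $Z$ by replacing $\gamma_B$ with an independent copy. Independence gives $\mathbb E\langle r(Z)-r(Z^B),Z-Z^B\rangle=2\,\mathbb E\langle r(Z),M\gamma_B\rangle$. Summing over the blocks, and using $\mathbb E|r(Z)|^2\le2k/n^2$ and $\mathbb E|Z|^2\le4k$, we obtain

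$$
\sum_B\mathbb E|r(Z)-r(Z^B)|^2\le2\,\mathbb E\langle r(Z),Z\rangle\le\frac{6k}n.
$$

Finally, $Z-Z^B$ is distributed as $\sqrt2M\gamma_B$, and

$$
\|Z-Z^B\|_K\le\|a(Z)\|_K+\|a(Z^B)\|_K+|r(Z)-r(Z^B)|.
$$

We take expectations, average over $B$ and use (6). The resulting bound is $(2\sqrt2+\sqrt6)/\sqrt2<4$. $\square$

**Proposition 2 (Lower Bound).** *Let $m\ge k^2$ and $L=\min\{\log m,\sqrt k\}$. There is a feasible instance of $\mathcal P$ with $\Xi=[0,1]^k$ and at most $m$ constraints in which every feasible rule has at least $\big(cL/(\log4L)^2\big)^k$ pieces.*

**Proof of Proposition 2.** Let $d=\lfloor L/(2\log4L)\rfloor$ and $n=d^2\le k$. If $d<2$, then $L$ is bounded and the claim holds for small $c$. Let $d\ge2$, and assume first that $n$ divides $k$.

Partition the coordinates into blocks of size $n$, and each block into $d$ groups of size $d$. A *transversal* $S$ of a block contains one coordinate from each of its groups. For every transversal, we introduce second-stage decisions $y_{S,v}$, $v\in\{0,1\}^S$, with the constraints

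$$
y_{S,v}\ge0,\qquad\sum_vy_{S,v}=1,\qquad\sum_vy_{S,v}\,v=\xi_S.\tag{7}
$$

There are no first-stage decisions. Product distributions show that the instance is feasible. It has at most $k\,d^d(2^d+2d+2)\le k(4d)^d\le ke^{L/2}\le m$ constraints.

Fix an affine map, and let $A$ be the polytope of points in the box that it serves. Suppose that $\operatorname{vol}A>0$. Take $a$ and $K$ from (4), and $M$ from Lemma 4. Since $y_{S,v}$ is nonnegative on $a+K$ and $K$ is symmetric, we can write

$$
y_{S,v}(a+\delta)=\pi_{S,v}\,(1+u_{S,v}^\top\delta),\qquad\pi_{S,v}\ge0,\quad\sum_v\pi_{S,v}=1,\quad u_{S,v}\in K^\circ .
$$

The last equation in (7) holds on an open set. Hence $\sum_v\pi_{S,v}v_iu_{S,v}$ is the $i$-th unit vector for every $i\in S$. For a transversal $S$ of a block $B$, it follows that

$$
\sum_{i\in S}M_{ii}=\sum_v\pi_{S,v}\sum_{i\in S}v_i\,(Mu_{S,v})_i\le\sup_{w\in\mathcal W}\sum_{i\in S}|w_i|,\tag{8}
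$$

where $\mathcal W=\{(Mu)_B:u\in K^\circ\}$. This set is symmetric, and its Gaussian width is $\omega_B=\mathbb E\sup_{w\in\mathcal W}\sum_{i\in B}w_i\gamma_i=\mathbb E\|M\gamma_B\|_K$.

Now draw $S$ uniformly at random, so that its $d$ elements are independent, and let $\epsilon_i$ be independent random signs. We use symmetrization and the contraction inequality $\mathbb E\sup_w\big|\sum_i\epsilon_i|w_i|\big|\le2\,\mathbb E\sup_w|\sum_i\epsilon_iw_i|$ [13, Theorem 4.12]. They give

$$
\mathbb E\sup_{w\in\mathcal W}\sum_{i\in S}|w_i|\le\frac1d\sup_{w\in\mathcal W}\|w\|_1+4\,\mathbb E\sup_{w\in\mathcal W}\Big|\sum_{i\in S}\epsilon_iw_i\Big|.
$$

Since $|B|=d^2$, the first term is at most $\sup_w\|w\|_2\le\sqrt{\pi/2}\,\omega_B$. By Jensen's inequality, the last expectation does not decrease if we extend the sum to $B$ and replace $\epsilon_i$ with $\sqrt{\pi/2}\,\gamma_i$. Thus (8) yields $\frac1d\sum_{i\in B}M_{ii}\le7\omega_B$. Averaging over the blocks, we find

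$$
(\det M)^{1/k}\le\frac{\operatorname{tr}M}k\le\frac{28}d.
$$

Lemma 4 and (4) now give $\operatorname{vol}A\le(Cd^{-1}\log d)^k$. The sets $A$ of the pieces of a feasible rule cover the box, so there are at least $(cd/\log d)^k$ pieces.

If $n$ does not divide $k$, we use the construction on the first $n\lfloor k/n\rfloor$ coordinates and restrict the rule to the face where the others vanish. This loses a factor of at most $d^n\le e^{L^2}\le e^k$. The claim follows from $d/\log d\ge cL/(\log4L)^2$. $\square$

If $m\ge k^2$ and $L=\log m$, then $\log(km)\le2L$ and $\log\log8k\le C\log4L$. If $L=\sqrt k$, then $\log k=2\log L$. Propositions 1 and 2 therefore combine to our main result.

**Theorem 1 (Number of Pieces over a Box).** *Let $k\ge2$, $m\ge k^2$ and $L=\min\{\log m,\sqrt k\}$. Then*

$$
\left(\frac{cL}{(\log4L)^2}\right)^k\ \le\ N(k,m)\ \le\ \Big(CL\,(\log4L)^{3/2}\Big)^k .
$$

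*In particular, $N(k,m)=L^{(1+o(1))k}$ as $k\to\infty$, uniformly in $m\ge k^2$.*

## 4 Polyhedral Uncertainty Sets

A general polytope can have features at arbitrarily many scales, so a dyadic grid would give a bound that depends on $F$ and $g$. We avoid this by grouping the facet slacks into blocks of comparable scale and treating all relative scales of different blocks at once. The grouping is in the spirit of the layered least-squares method of Vavasis and Ye [22].

We first treat a single block.

**Lemma 5 (Sets with a Margin).** *Let $\alpha_1,\dots,\alpha_r$, $r\le l$, be affine functions on $\mathbb R^d$ whose gradients span $\mathbb R^d$, and let $\alpha_j(0)\in[0.99,1.01]$ for all $j$. Suppose that every point of $Q=\{w:\frac15\le\alpha_j(w)\le4\ \forall j\}$ has a recourse. Then $P=\{w:\frac13\le\alpha_j(w)\le3\ \forall j\}$ is served by at most $\binom rd^{1/2}\big(C\sqrt{\log l}\,\log2m\big)^d$ affine maps.*

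**Proof of Lemma 5.** The case $d=0$ is trivial. Otherwise, choose coordinates in which the $r\times d$ matrix $G$ of gradients has orthonormal columns. Its rows then have norm at most $1$, and $P$ lies in the ball of radius $3\sqrt r$.

Let $t=\sqrt{2\log24l}$ and $V=\{v\in\{-1,1\}^d:\|Gv\|_\infty\le t\}$. Hoeffding's inequality gives $|V|\ge\frac{11}{12}2^d$, and $v/(2t)\in Q$ for all $v\in V$. After rescaling, Lemma 1 yields vectors $u_j$ of norm at most $U=96\,t\sqrt{2\log2m}$ and an affine map that serves $8\delta$ whenever $\max_j|u_j^\top\delta|\le1$.

Intersect $P$ with a grid of cubes of side $\Delta=1/(U\sqrt{\log(2m+1)})\le1$. The cubes that meet $P$ lie in the ball of radius $4\sqrt r$, so their number is at most $(C\sqrt{r/d}/\Delta)^d$. Lemma 3 splits each intersection into at most $e^d$ leaves. On a leaf with anchor $a\in P$, write

$$
w=\tfrac18\cdot8(w-a)+\tfrac78\cdot\tfrac87a.
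$$

The first point is served by the map above. The second one is constant and lies in $Q$, since $\alpha_j(8a/7)=(8\alpha_j(a)-\alpha_j(0))/7$. Thus one affine map serves the leaf. The claim follows from $(r/d)^d\le\binom rd$. $\square$

We now homogenize. Let $k\ge2$ and $n=k+1\le l$, and assume that the rows of $F\xi\le g$ are the facets of $\Xi$. For $z=(z_0,\xi)$, set $f_j(z)=g_jz_0-(F\xi)_j$. The cone $\mathcal C=\{z:f_j(z)\ge0\ \forall j\}$ is generated by $\{1\}\times\Xi$. The slack extends to a linear function of $(z,y)$, and every $z\in\mathcal C$ has a recourse. The set served by a linear map is closed, so it suffices to serve the interior of $\mathcal C$ by few linear maps.

For $z\in\operatorname{int}\mathcal C$, choose a *basis* $B\subseteq\{1,\dots,l\}$ of size $n$ that maximizes $|\det(f_b)_{b\in B}|/\prod_{b\in B}f_b(z)$. We use $z_b=f_b(z)$, $b\in B$, as coordinates and write $f_j(z)=\sum_{b\in B}\tau_{jb}z_b$. By Cramer's rule and maximality,

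$$
|\tau_{jb}|\,z_b\le f_j(z)\qquad\text{for all }j\text{ and }b.\tag{9}
$$

**Lemma 6 (Classes of Scales).** *Let $\eta=1/(200n^2)$. The interior of $\mathcal C$ can be split into at most $\big(C(l/k)^3(\log k)^2\big)^n$ classes with the following properties. Each class has a common basis $B$, a partition of $B$ into blocks $\beta$ with roots $b_\beta\in\beta$, and an assignment of the rows $j=1,\dots,l$ to blocks that assigns each $j\in B$ to the block containing it. For all $z,z'$ in the class and every row $j$ of a block $\beta$:*

*(i) $|\tau_{jb}|\,z_b\le\eta f_j(z)$ for all $b\in B\setminus\beta$.*

*(ii) $f_j(z)/z_{b_\beta}\le2f_j(z')/z'_{b_\beta}$.*

**Proof of Lemma 6.** We start with a counting fact that is familiar from tropical geometry [8]. Fix an $r\times r'$ matrix $(c_{ib})$ over $\mathbb R\cup\{-\infty\}$ with a finite entry in each row. Each $\theta\in\mathbb R^{r'}$ defines a map $\phi_\theta$ that sends $i$ to the first maximizer $b$ of $c_{ib}+\theta_b$. *There are at most $\binom{r+r'}r$ such maps.* To see this, suppose that $\phi=\phi_\theta$ and $\phi'=\phi_{\theta'}$ take each value equally often. Summing the optimality conditions for $\theta$ gives $\sum_ic_{i\phi(i)}\ge\sum_ic_{i\phi'(i)}$, and those for $\theta'$ give the reverse inequality. All conditions are therefore tight, and the tie-breaking rule forces $\phi=\phi'$. A map is thus determined by its multiplicities.

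Fix one of the at most $\binom ln$ bases. Set $c_{jb}=\log_2|\tau_{jb}|$, $\theta_b=\lfloor\log_2z_b\rfloor$ and $R=1+\log_2(1/\eta)$. There are at most $\binom{l+n}n$ possibilities for $\phi=\phi_\theta$, and we fix one. Define

$$
\Gamma_{jb}=c_{jb}+\theta_b-c_{j\phi(j)}-\theta_{\phi(j)}\le0,
$$

and join $b$ to $\phi(j)$ by an edge whenever $\Gamma_{jb}\ge-R$. The blocks are the connected components of this graph, their roots are their smallest elements, and row $j$ is assigned to the block of $\phi(j)$. If $b$ lies in another block, then $|\tau_{jb}|z_b\le2^{1-R}|\tau_{j\phi(j)}|z_{\phi(j)}$, and (9) gives (i).

Next, we count the possibilities for the blocks and for the differences $\theta_b-\theta_{b'}$ within them. We reveal this information in rounds, as in Borůvka's spanning tree algorithm. We maintain groups of coordinates whose internal differences are known. Initially, all groups are singletons and unfinished. For distinct unfinished groups $G$ and $G'$,

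$$
\Gamma(G,G'):=\max\{\Gamma_{jb}:b\in G,\ \phi(j)\in G'\}=d_{GG'}+\theta_{\min G}-\theta_{\min G'},
$$

where $d_{GG'}\in\mathbb R\cup\{-\infty\}$ is determined by what has been revealed.

Consider a round with $r$ unfinished groups. For each of them, say $G$, we reveal the first $G'$ that maximizes $\Gamma(G,G')$ and the first $G'$ that maximizes $\Gamma(G',G)$, where these maxima are finite. By the counting fact, there are at most $16^r$ outcomes. We also reveal which of the maxima are at least $-R$, which has at most $4^r$ outcomes. A group for which neither maximum is at least $-R$ is a component, and it is declared finished. We merge the other groups along a canonically chosen spanning forest of the revealed pairs with $\Gamma\ge-R$. For each merge, we reveal the integer $\theta_{\min G}-\theta_{\min G'}$, which has at most $R+1$ possible values.

The number of unfinished groups at least halves in each round, and there are fewer than $n$ merges in total. The process thus has at most $64^{2n}(R+1)^n$ outcomes.

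Fix an outcome. By (9) and the choice of $\phi$, the ratio $f_j(z)/(|\tau_{j\phi(j)}|z_{\phi(j)})$ lies in $[1,2n]$. Moreover, $z_{\phi(j)}/z_{b_\beta}$ is known up to a factor $4$. Hence $f_j(z)/z_{b_\beta}$ is known up to a factor $8n$, and $\lceil\log_28n\rceil$ linear inequalities per row determine it up to a factor $2$. These $H=l\lceil\log_28n\rceil$ inequalities have at most $(eH/n)^n$ truth patterns on $\mathbb R^n$. Refining by these patterns gives (ii), and multiplying all counts gives the bound. $\square$

**Theorem 2 (Number of Pieces over a Polytope).** *Let $\Xi$ be a polytope of dimension $k\ge2$ with $l$ facets. Every feasible first-stage decision of $\mathcal P$ admits a feasible rule with at most*

$$
\Big(C\,(l/k)^6\,(\log k)^3\,\log2m\Big)^k
$$

*pieces.*

**Proof of Theorem 2.** Fix a class $\mathcal Z$ of Lemma 6 and a point in it. Rescale the forms $f_j$, and with them the coordinates, so that all of them equal $1$ at this point. The point is then $\mathbf e$. For $z\in\mathcal Z$, write $t_\beta=z_{b_\beta}$. Property (ii) gives $t_\beta/2\le f_j(z)\le2t_\beta$ for all rows $j$ of $\beta$, and in particular $z_b\ge t_\beta/2$ for $b\in\beta$.

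For a row $j$ of $\beta$, let $f_j^0(z)=\sum_{b\in\beta}\tau_{jb}z_b$. By (i), $|f_j^0(z)-f_j(z)|\le0.01f_j(z)$ on $\mathcal Z$. Define

$$
\kappa_{\beta'\beta}=\inf_{z\in\mathcal Z}\ t_{\beta'}/t_\beta,\qquad\text{so that }\kappa_{\beta\beta}=1.
$$

Let $j$ be a row of a block $\sigma$, and let $b\in\beta'\ne\sigma$. Property (i) gives $|\tau_{jb}|\,t_{\beta'}\le4\eta t_\sigma$ on $\mathcal Z$. Dividing by $t_\beta$ and taking infima, we obtain

$$
|\tau_{jb}|\,\kappa_{\beta'\beta}\le4\eta\,\kappa_{\sigma\beta}\qquad\text{for every block }\beta.\tag{10}
$$

Let $\varepsilon=1/(10n)$. Define the linear map $E_\beta:\mathbb R^\beta\to\mathbb R^B$ by letting $E_\beta w$ equal $w$ on $\beta$ and $\varepsilon\kappa_{\beta'\beta}w_{b_\beta}\mathbf e$ on every other block $\beta'$. Let $Q_\beta$ be the set of $w\in\mathbb R^\beta$ with $w_{b_\beta}=1$ and $f_j^0(w)\in[\frac15,4]$ for all rows $j$ of $\beta$. Define $P_\beta$ in the same way with the interval $[\fr13,3]$.

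*We first show that $E_\beta Q_\beta\subseteq\mathcal C$.* For $w\in Q_\beta$, the entries of $E_\beta w$ on any block $\beta'$ lie in $[0,4\kappa_{\beta'\beta}]$. Consider a row $j$ of a block $\sigma$. By (10), the coordinates outside $\sigma$ contribute at most $16n\eta\,\kappa_{\sigma\beta}=0.08\,\kappa_{\sigma\beta}/n$ to $f_j(E_\beta w)$ in absolute value. The coordinates in $\sigma$ contribute at least $1/5$ if $\sigma=\beta$, and at least $0.99\,\varepsilon\kappa_{\sigma\beta}=0.099\,\kappa_{\sigma\beta}/n$ otherwise. Hence $f_j(E_\beta w)\ge0$.

*Next, we show that each $z\in\mathcal Z$ equals $\sum_\beta t'_\beta E_\beta w^\beta$ for some $t'_\beta>0$ and $w^\beta\in P_\beta$.* Let $\mathcal K$ be the matrix $(\kappa_{\beta'\beta})$ with its diagonal set to zero. Since $\mathcal Kt\le nt$, the matrix $\varepsilon\mathcal K$ has norm at most $1/10$ in the maximum norm weighted by $1/t$. Hence $I+\varepsilon\mathcal K$ is invertible, and $t'=(I+\varepsilon\mathcal K)^{-1}t$ satisfies $|t'_\beta-t_\beta|\le t_\beta/9$. Set

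$$
w^\beta=\big((z_b)_{b\in\beta}-(t_\beta-t'_\beta)\,\mathbf e\big)\big/\,t'_\beta .
$$

The root coordinate of $w^\beta$ is $1$, and the representation of $z$ follows from $t-t'=\varepsilon\mathcal Kt'$. For a row $j$ of $\beta$, we have $f_j^0(z)/t_\beta\in[0.495,2.02]$ and $f_j^0(\mathbf e)\in[0.99,1.01]$. This gives $f_j^0(w^\beta)\in[0.34,2.41]$, so $w^\beta\in P_\beta$.

The linear map $(w^\beta)_\beta\mapsto\sum_\beta E_\beta w^\beta$ is a bijection of $\mathbb R^B$. Indeed, the invertible matrix $I+\varepsilon\mathcal K$ determines the root coordinates of a preimage, and these determine the others.

We now apply Lemma 5 to the slack $(w,y)\mapsto s(E_\beta w,y)$ on the affine space $w_{b_\beta}=1$, with origin $\mathbf e$. Here $d_\beta=|\beta|-1$, the $r_\beta$ affine functions are the $f_j^0$ for the rows of $\beta$, and their gradients span since they include the coordinate functions. Each resulting affine map extends to a linear map on $\mathbb R^\beta$. We choose one such map per block, add the chosen maps, and compose the sum with the inverse of the bijection. Since the slack is linear, every $z\in\mathcal Z$ is served by one of these linear maps.

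We have $\sum_\beta d_\beta\le k$ and $\prod_\beta\binom{r_\beta}{d_\beta}\le\binom l{\sum_\beta d_\beta}\le(el/k)^k$. Each class thus needs at most $\big(C\sqrt{(l/k)\log l}\,\log2m\big)^k$ maps. It remains to multiply by the number of classes and to use $\log l\le C(l/k)\log k$ and $4k+3\le6k$. $\square$

Budget and central limit theorem-type uncertainty sets have at most $2k+2$ facets. An intersection of a $1$-norm ball with a concentric $\infty$-norm ball splits into $2^k$ budget sets. Problems with polynomially many constraints over any of these sets therefore have optimal rules with $2^{O(k\log\log k)}$ pieces.

**Remark 2 (Dependence on the Number of Facets).** We have not optimized the exponent $6$, but a factor $(l/k)^{\Omega(k)}$ is necessary. Let $k$ be even, and let $\Xi$ be a product of $k/2$ polygons with $r$ vertices each, so that $l=rk/2$. Require the recourse to express each factor of $\xi$ as a convex combination of the vertices of its polygon. This takes $m=l+3k$ constraints. At the $r^{k/2}$ vertices of $\Xi$, the recourses are unique and pairwise distinct $0/1$ vectors. An affine space of dimension $k$ contains at most $2^k$ such vectors, so at least $(l/(2k))^{k/2}$ pieces are needed.

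## 5 Relation to Multi-Stage Problems

In the multi-stage version of $\mathcal P$, each component $y_r$ may depend only on $\xi_1,\dots,\xi_{k_r}$, where the indices $k_r$ are given. We call such rules *non-anticipative*. In this section, $\Xi=[-1,1]^k$. A third stage allows the adversary to test the second-stage decision against exponentially many inequalities, and this removes the saving of Theorem 1.

**Theorem 3 (Three Stages).** *For every even $k=2n$ there is a feasible three-stage problem over $[-1,1]^k$ with $O(k^2)$ constraints in which every feasible non-anticipative rule has at least $\frac12\big(\sqrt n/(2\pi e)\big)^n$ pieces.*

**Proof of Theorem 3.** Write the parameters as $(\xi,\chi)\in[-1,1]^n\times[-1,1]^n$. A matrix $X\in\mathbb R^{n\times n}$ is chosen after $\xi$ is observed, and $w\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$ are chosen after $\chi$ is observed. For all $i,j$ and all signs $\sigma,\sigma'$, we impose

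$$
\begin{gathered}
w_{ij}\le\sigma\sigma'X_{ij}+2-\sigma\chi_i-\sigma'\chi_j,\qquad r_i\ge\sigma\xi_i-1+\sigma\chi_i,\\
\operatorname{tr}X\le n,\qquad\sum_{i,j}w_{ij}+n\ge2\sqrt n\sum_ir_i.
\end{gathered}
$$

At the vertices of the box, $X=\xi\xi^\top$, $w_{ij}=\chi_i\chi_j\xi_i\xi_j$ and $r_i=\chi_i\xi_i$ are feasible since $(\chi^\top\xi-\sqrt n)^2\ge0$. Multilinear interpolation extends this to a feasible non-anticipative rule.

Conversely, every feasible rule satisfies

$$
\operatorname{tr}X(\xi)\le n,\qquad\chi^\top X(\xi)\chi+n\ge2\sqrt n\,|\chi^\top\xi|\qquad\forall\chi\in\{-1,1\}^n.\tag{11}
$$

Restrict the pieces of the rule to $\chi=0$ and to the component $X$. Let $A\subseteq[-1,1]^n$ be the polytope on which one of these affine maps satisfies (11). These polytopes cover $[-1,1]^n$. If $\operatorname{vol}A>0$, take $a$ and $K$ from (4). Averaging (11) over $a\pm\delta$ for $\delta\in K$ shows that

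$$
2\sqrt n\,\|\chi\|_{K^\circ}\le\chi^\top X(a)\chi+n .
$$

The mean of $\|\chi\|_{K^\circ}$ over the sign vectors is thus at most $\sqrt n$. By Jensen's inequality, so is its mean over $[-1,1]^n$. Markov's inequality gives $\operatorname{vol}(2\sqrt nK^\circ)\ge2^{n-1}$.

The Blaschke-Santaló inequality bounds $\operatorname{vol}K\cdot\operatorname{vol}K^\circ$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/n)^n$. Hence $\operatorname{vol}K\le2(2\pi e/\sqrt n)^n$. By (4), the same quantity bounds the fraction of $[-1,1]^n$ that $A$ occupies. $\square$

This lower bound relies on exact feasibility at the boundary of the box. With a margin, the least-squares rule applies to any number of stages, and all pieces can share one slope matrix.

**Theorem 4 (Any Number of Stages, with a Margin).** *Suppose that $x$ admits a feasible non-anticipative rule on $[-1,1]^k$, and let $\varepsilon\in(0,1)$. Then $x$ admits a feasible non-anticipative rule on $(1-\varepsilon)[-1,1]^k$ with at most $\big(2\lceil6\varepsilon^{-1}\log2m\rceil+1\big)^k$ pieces. All pieces have the same linear part.*

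**Proof of Theorem 4.** Let $y$ be the given rule, and apply Lemma 1 with $V=\{-1,1\}^k$. Then $Y=\mathbb E[y(v)v^\top]$, and independence gives $Y_{ri}=0$ for $i>k_r$. Set $U=6\sqrt{2\log2m}$ and $\Delta=(1-\varepsilon)/\lceil6\varepsilon^{-1}\log2m\rceil$.

We round $\xi$ to an anchor $a\in\Delta\mathbb Z^k\cap(1-\varepsilon)[-1,1]^k$ one coordinate at a time, using a pessimistic estimator [18]. For $\lambda=\sqrt{8\log2m}/(\Delta U)$, let

$$
\Psi_i=\sum_{j=1}^m\cosh\Big(\lambda\sum_{t\le i}u_{jt}(\xi_t-a_t)\Big)\exp\Big(\frac{\lambda^2\Delta^2}8\sum_{t>i}u_{jt}^2\Big).
$$

If $a_i$ were drawn from the two grid points next to $\xi_i$ with mean $\xi_i$, Hoeffding's lemma would give $\mathbb E\Psi_i\le\Psi_{i-1}$. We can therefore choose one of the two points so that $\Psi_i\le\Psi_{i-1}$, and the choice depends only on $\xi_1,\dots,\xi_i$. In the end, $\Psi_k\le m\exp(\lambda^2\Delta^2U^2/8)=2m^2$. It follows that

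$$
\max_j|u_j^\top(\xi-a)|\le\frac{2\log2m}\lambda=6\Delta\log2m\le\varepsilon .
$$

By Lemma 1, $y^0+Y(\xi-a)/\varepsilon$ is a recourse for $(\xi-a)/\varepsilon$. Consequently,

$$
(1-\varepsilon)\,y\big(a/(1-\varepsilon)\big)+\varepsilon y^0+Y(\xi-a)
$$

is a recourse for $\xi$. This rule is non-anticipative, and it has at most one piece for each anchor $a$. $\square$
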